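# Common Lyapunov Matrices of Optimal Order from Non-Strict Lyapunov Inequalities, with Application to Primal-Dual Gradient Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a common non-strict Lyapunov matrix which fails to be strict at $s$ Hurwitz vertices of a polytope yields a strict common sum-of-squares Lyapunov function of degree $2s$, provided that any two vertices agree on the states where neither dissipates. They may also disagree if these states form a line. In that case such a function exists if and only if the polytope contains no singular matrix. The degree is independent of the dimension and of the stability margin, and it is optimal for every $s$. No degree bound survives if the line is replaced by a plane. The case $s=1$ contains a recent theorem of Li, Zhu and Nagahara. As an application, we obtain a Lyapunov function of optimal degree for primal-dual gradient flow with objectives that may be flat along several subspaces.

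## 1. Introduction

Many linear parameter-varying (LPV) systems come with a quadratic energy that never increases, but whose derivative vanishes on a subspace. Primal-dual gradient dynamics are a typical example, and much work has gone into finding strict Lyapunov functions for them (see, e.g., Qu and Li (2019); Tang et al. (2020); Ozaslan et al. (2024)).

Li et al. (2026) isolated a general principle of this kind. Two Hurwitz matrices have a common Lyapunov matrix (CLM) if and only if some $P\succ0$ satisfies the Lyapunov inequality strictly for one and non-strictly for the other. This leaves open what can be obtained when strictness fails at two or more vertices.

Earlier work on that situation follows two lines. Shorten et al. (2003) gave matrix pencil conditions for pairs that have no CLM but have a non-strict one whose dissipation matrices are of rank $n-1$. The second line studies trajectories through invariance arguments (Hespanha (2004)). Balde and Jouan (2011, Theorem 7) proved that a Hurwitz pair is stable under arbitrary switching when the kernels of its dissipation matrices intersect trivially. Balde et al. (2012) reduced the general pair to an observability problem on this intersection, and solved it for intersections of low dimension.

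These stability results do not bound the complexity of a strict Lyapunov function. Every exponentially stable polytopic system has a polynomial one (Mason et al. (2006)), and even one with a sum-of-squares certificate (Ahmadi and Parrilo (2017)). However, the required degree is unbounded already for pairs of $2\times2$ matrices (Mason et al. (2006)).

In this work, we bound the degree by twice the number of non-strict vertices, under a condition on the intersections of the kernels (Theorems 5 and 6). Examples show that the bound is attained and that some such condition is needed. For two matrices with arbitrary kernels, we reduce the existence of a Lyapunov form of any given degree $2k\ge4$ to a condition on one subspace (Theorem 8). We also obtain an ordinary CLM under a weaker hypothesis than that of Li et al. (2026) (Proposition 9).

The proofs use standard tools, namely the dual of a sum-of-squares program and its localizing matrices (Lasserre (2001); see Legat et al. (2020) for switched systems). The new step is an invariance property of these matrices, applied inductively over the intersections of the kernels.

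Section 2 contains the main results, and Section 3 applies them to constrained optimization. Section 4 gives the examples that establish sharpness, and Section 5 concludes.

## 2. Preliminaries & Main Results

### 2.1 Notation

We write $\operatorname{im}X$ for the range of a matrix, $\|\cdot\|$ for the Euclidean norm, and $[\cdot]_+$ for the entrywise positive part. A *form* is a homogeneous polynomial, and $\mathcal H_d$ is the space of forms of degree $d$ on $\mathbb R^n$. The vector $x^{[k]}$ lists the monomials of degree $k$. The derivative of $V$ along $\dot x=Ax$ is $L_AV(x)=\nabla V(x)^\top Ax$.

The cone of sums of squares in $\mathcal H_{2k}$ is $\Sigma_k$. Its dual $\Sigma_k^*$ consists of the linear functionals on $\mathcal H_{2k}$ that are nonnegative on squares. For $g\in\mathcal H_{2k}$, we write $g\succ0$ if $g=(x^{[k]})^\top Gx^{[k]}$ for some $G\succ0$. Equivalently, $g$ is interior to $\Sigma_k$, or $\Lambda(g)>0$ for all nonzero $\Lambda\in\Sigma_k^*$.

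### 2.2 Common Lyapunov matrices of higher order

Consider the LPV system

$$\dot x(t)=A(t)x(t),\qquad A(t)\in\mathcal A:=\operatorname{conv}(A_1,\dots,A_N),\tag{1}$$

where $A(\cdot)$ is measurable. Exponential stability is understood to be uniform in $A(\cdot)$. We abbreviate $L_{A_i}$ to $L_i$.

We call $G\succ0$ a *CLM of order $k$* if $V=(x^{[k]})^\top Gx^{[k]}$ satisfies $-L_iV\succ0$ for all $i$. Order one is the usual notion. For any order, compactness gives $\varepsilon>0$ with $L_AV\le-\varepsilon V$ for all $A\in\mathcal A$, so (1) is exponentially stable.

Throughout this section, $P\succ0$ is a common *non-strict* Lyapunov matrix:

$$Q_i:=-(PA_i+A_i^\top P)\succeq0,\qquad i=1,\dots,N.$$

We set

$$p(x)=x^\top Px,\qquad K_i=\ker Q_i,\qquad S=\{i:K_i\ne\{0\}\}.$$

Thus $S$ indexes the vertices at which $P$ is not strict. Since $p$ is constant along a solution of $\dot x=A_ix$ that stays in $K_i$,

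$$A_i\text{ Hurwitz},\quad A_iU\subset U\subset K_i\quad\Longrightarrow\quad U=\{0\}\tag{2}$$

for every subspace $U$.

We begin with two standard facts. The first is a version of Finsler's lemma.

**Lemma 1.** Let $g,h$ be continuous on a compact set $Z$. If $g\le0$ on $Z$ and $h<0$ wherever $g=0$, then $\alpha g+h<0$ on $Z$ for all large $\alpha$.

*Proof.* On the compact set $\{h\ge0\}$, $h$ is bounded and $g$ is bounded above by a negative constant. Elsewhere any $\alpha\ge0$ works. ∎

**Lemma 2.** Let $\Lambda\in\Sigma_k^*$.

(a) If $g\in\mathcal H_k$ and $\Lambda(g^2)=0$, then $\Lambda(gg')=0$ for all $g'\in\mathcal H_k$.

(b) If $Q\succeq0$ and $\Lambda(p^{k-1}x^\top Qx)=0$, then $\Lambda$ annihilates every form in $\mathcal H_{2k}$ that vanishes on $\ker Q$.

*Proof.* Part (a) is the Cauchy–Schwarz inequality. For (b), write $x^\top Qx=\sum_l u_l^2$ and $p^{k-1}=\sum_a m_a^2$, where the $u_l$ span the linear forms vanishing on $\ker Q$ and the $m_a$ span $\mathcal H_{k-1}$. Then $\Lambda((u_lm_a)^2)=0$ for all $l,a$. By (a), $\Lambda$ annihilates each space $u_l\mathcal H_{2k-1}$, and these spaces span the forms in question. ∎

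A *certificate of order $k$* is a tuple $\Lambda_1,\dots,\Lambda_N\in\Sigma_k^*$, not all zero, such that

$$\sum_{i=1}^N\Lambda_i(L_iW)=0\qquad\text{for all }W\in\mathcal H_{2k}.\tag{3}$$

**Lemma 3.** If there is no CLM of order $k$, then a certificate of order $k$ exists. Every certificate has the following properties.

(a) $\Lambda_i$ annihilates the forms that vanish on $K_i$. In particular, $\Lambda_i=0$ for $i\notin S$.

(b) For $h\in\mathcal H_{k-1}$, define $X_i(h)=\Lambda_i(h^2xx^\top)$ entrywise. Then $X_i(h)\succeq0$, $\operatorname{im}X_i(h)\subset K_i$, and

$$\operatorname{im}\sum_iA_iX_i(h)\ \subset\ \operatorname{im}\sum_iX_i(h).\tag{4}$$

*Proof.* We have $p^k\succ0$ and $-L_ip^k=kp^{k-1}x^\top Q_ix\in\Sigma_k$. If some $W$ satisfied $-L_iW\succ0$ for all $i$, then $W+\alpha p^k$ would give a CLM of order $k$ for large $\alpha$. In the absence of such a CLM, the subspace $\{(-L_iW)_i:W\in\mathcal H_{2k}\}$ therefore misses the interior of $\Sigma_k^N$. A separating hyperplane gives a certificate.

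For (a), take $W=p^k$ in (3). All terms are nonpositive, so all vanish, and Lemma 2(b) applies.

For (b), write $X_i=X_i(h)$. The number $u^\top X_iu=\Lambda_i((h\,u^\top x)^2)$ is nonnegative, and by (a) it is zero for $u\in K_i^\perp$. This gives the first two claims.

Now let $u\perp\operatorname{im}\sum_iX_i$. Then $u^\top X_iu=0$ for every $i$, so by Lemma 2(a) every $\Lambda_i$ annihilates the multiples of $h\,u^\top x$. For $v\in\mathbb R^n$ and $W=h^2(u^\top x)(v^\top x)$,

$$L_iW=h^2(u^\top A_ix)(v^\top x)+(h\,u^\top x)\big(2(L_ih)\,v^\top x+h\,v^\top A_ix\big).$$

Hence (3) becomes $u^\top\big(\sum_iA_iX_i\big)v=0$. As $v$ is arbitrary, (4) follows. ∎

**Definition 4.** A subspace $U\ne\{0\}$ is *trapped* if there are $X_1,\dots,X_N\succeq0$ such that

$$\operatorname{im}\sum_iA_iX_i\subset\operatorname{im}\sum_iX_i=U,\qquad\text{and}\qquad U\subset K_i\ \text{ whenever }X_i\ne0.$$

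The last requirement places all of $U$ in the kernel of every participating vertex. This is much stronger than the inclusion $\operatorname{im}X_i\subset K_i$ in Lemma 3. The next proof uses the multiplier $h$ to close the gap.

**Theorem 5.** If there is no trapped subspace, then a CLM of order $k$ exists for every $k\ge\max\{1,|S|\}$.

*Proof.* Suppose not, and take a certificate of order $k$. By Lemma 3(a), $S\ne\emptyset$. For $I\subset S$, call

$$g(x)=\prod_{j\in S\setminus I}u_j^\top x,\qquad u_j\in K_j^\perp,$$

an *$I$-product*. We prove by induction on $|I|$ that every $\Lambda_i$ annihilates all multiples of $I$-products in $\mathcal H_{2k}$. The only $S$-product is $1$, so the case $I=S$ makes all $\Lambda_i$ zero, a contradiction.

An $\emptyset$-product vanishes on every $K_i$. The case $I=\emptyset$ thus follows from Lemma 3(a).

Let $I\ne\emptyset$, and let $g$ be a nonzero $I$-product. Its degree is $d=|S|-|I|\le k-1$. Fix a monomial $m$ of degree $k-1-d$, and put

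$$X_i=X_i(gm),\qquad U=\operatorname{im}\sum_iX_i.$$

If $j\notin I$, then either $j\notin S$ or $g$ vanishes on $K_j$. In both cases $X_j=0$ by Lemma 3(a).

If $l\in I$ and $u\in K_l^\perp$, then $g\,u^\top x$ is an $(I\setminus\{l\})$-product. The induction hypothesis gives $u^\top X_iu=0$ for *every* $i$. Hence $U\subset K_l$ for all $l\in I$.

Together with (4), these two facts show that $U$ is trapped unless it is zero. So all $X_i$ vanish, and their diagonal entries give $\Lambda_i((gmx_a)^2)=0$ for $a=1,\dots,n$. By Lemma 2(a), $\Lambda_i$ annihilates $gmx_a\mathcal H_k$. As $m$ and $a$ vary, these spaces span $g\mathcal H_{2k-d}$, which completes the induction. ∎

Our main result follows by excluding trapped subspaces.

**Theorem 6.** Let $A_1,\dots,A_N$ be Hurwitz, and let $P$ fail to be strict for at most $s$ of them, where $s\ge1$. Suppose that every pair $i\ne j$ satisfies at least one of the conditions

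- (C1) $A_ix=A_jx$ for all $x\in K_i\cap K_j$;
- (C2) $\dim(K_i\cap K_j)=1$.

Then the following are equivalent:

1) There is a CLM of order $s$.
2) System (1) is exponentially stable.
3) The polytope $\mathcal A$ contains no singular matrix.

If every pair satisfies (C1), then all three statements hold.

*Proof.* The implications 1) ⟹ 2) ⟹ 3) are immediate.

3) ⟹ 1): By Theorem 5, it suffices to rule out a trapped subspace $U$. Let $X_i$ be its matrices.

Suppose that $\dim U=1$. Then $X_i=\theta_ivv^\top$ for a suitable generator $v$ of $U$, with $\theta_i\ge0$ and $\sum_i\theta_i=1$. The matrix $A=\sum_i\theta_iA_i$ satisfies $Av=\gamma v$ for a real $\gamma$. Since $v\in K_i$ whenever $\theta_i>0$, we have $v^\top PAv=0$. Hence $\gamma=0$, contrary to 3).

Suppose that $\dim U\ge2$. Any two indices with nonzero $X_i$ violate (C2), so the corresponding vertices coincide on $U$. If $A_j$ is one of these vertices, then $\sum_iA_iX_i=A_j\sum_iX_i$. Thus $A_jU\subset U\subset K_j$, contrary to (2).

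Finally, assume (C1) for all pairs, and let $\sum_i\theta_iA_iv=0$ for some convex weights. Then $\sum_i\theta_iv^\top Q_iv=0$, so $v\in K_i$ whenever $\theta_i>0$. By (C1), the vectors $A_iv$ for these indices are equal, and hence zero. So $v=0$, and 3) holds. ∎

**Remark 7.** Condition (C1) holds when $K_i\cap K_j=\{0\}$, that is, when $P$ is strict for $(A_i+A_j)/2$. The case $N=2$, $K_1=\{0\}$, $s=1$ is the nontrivial implication of Li et al. (2026, Theorem 1). Condition (C1) also holds, with intersections of any dimension, for systems with switched damping, $A_i=(\Omega-R_i)P$ with $\Omega=-\Omega^\top$ and $R_i\succeq0$. Section 4 shows that the order $s$ cannot be lowered and that (C2) cannot be extended to dimension two.

### 2.3 Further criteria

For two matrices we can dispense with (C1) and (C2). Let $A(\theta)=\theta A_1+(1-\theta)A_2$, and define

$$U_0=K_1\cap K_2,\qquad U_{r+1}=\operatorname{span}\{v\in U_r:A(\theta)v\in U_r\text{ for some }\theta\in[0,1]\}.$$

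This decreasing sequence reaches its limit $U_*$ within $n$ steps.

**Theorem 8.** Let $N=2$, let $A_1,A_2$ be Hurwitz, and let $k\ge2$. The following are equivalent:

1) Some positive definite $V\in\mathcal H_{2k}$ satisfies $L_1V<0$ and $L_2V<0$ on $\mathbb R^n\setminus\{0\}$.
2) Some $W\in\mathcal H_{2k}$ satisfies $L_1W<0$ and $L_2W<0$ on $U_*\setminus\{0\}$.

If $U_*=\{0\}$, there is a CLM of order two.

*Proof.* We first show that every trapped subspace $U$ lies in $U_*$. By (2), both $X_1$ and $X_2$ are nonzero, so $U\subset U_0$. Simultaneous diagonalization by congruence gives a basis $(v_a)$ of $U$ and numbers $\theta_a\in[0,1]$ with

$$X_1=\sum_a\theta_av_av_a^\top,\qquad X_2=\sum_a(1-\theta_a)v_av_a^\top.$$

Then $A_1X_1+A_2X_2=\sum_aA(\theta_a)v_av_a^\top$, so $A(\theta_a)v_a\in U$ for each $a$. Induction gives $U\subset U_r$ for all $r$. The last assertion now follows from Theorem 5.

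The implication 1) ⟹ 2) is clear.

2) ⟹ 1): Suppose that 1) fails. Since we may add $\alpha p^k$, no form in $\mathcal H_{2k}$ has both derivatives negative on the unit sphere. By separation, zero lies in the convex hull of the compact set of functionals $V\mapsto L_iV(y)$, where $\|y\|=1$ and $i=1,2$. So there is a certificate in which each $\Lambda_i$ is a finite, possibly empty, positive combination of evaluations at unit vectors. We call these vectors its atoms. By Lemma 3(a), the atoms of $\Lambda_i$ lie in $K_i$.

Suppose that an atom $y$ of $\Lambda_1$ lies outside $K_2$. Choose $u\in K_2^\perp$ with $u^\top y\ne0$, and let $h=(u^\top x)^{k-1}$. Then $X_2(h)=0$ and $X_1(h)\ne0$, so (4) contradicts (2). By symmetry, all atoms lie in $U_0$.

Now choose $h\in\mathcal H_{k-1}$ that is nonzero at every atom. By Lemma 3(b), the span of the atoms is trapped, so it lies in $U_*$. The form $W$ in 2) then violates (3). ∎

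The condition $U_1=\{0\}$ is a sufficient condition for stability in Balde et al. (2012, Theorem 3). Theorem 8 shows that it, and the weaker condition $U_*=\{0\}$, always yields a quartic Lyapunov function.

For any $N$, the order can be reduced when the kernels are independent.

**Proposition 9.** Let $A_1,\dots,A_N$ be Hurwitz, and let the sum $K_1+\dots+K_N$ be direct.

(a) There is a CLM of order two.

(b) There is a CLM of order one if, for every $\zeta$ on the imaginary axis, the sum of the complexified subspaces $(A_i-\zeta I)K_i$ is also direct.

*Proof.* (a) Suppose that a certificate of order two exists, and fix $i$. Let $h$ be a linear form vanishing on all $K_j$ with $j\ne i$. Then $X_j(h)=0$ for $j\ne i$, so (4) and (2) give $X_i(h)=0$. By Lemma 2(a), $\Lambda_i$ annihilates the multiples of $h$. It also annihilates the multiples of linear forms vanishing on $K_i$. These two kinds of forms span $\mathcal H_1$, so $\Lambda_i=0$. As $i$ was arbitrary, this is a contradiction.

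(b) We adapt the dual argument for the Kalman–Yakubovich–Popov lemma (Rantzer (1996)). Suppose that a certificate of order one exists. Write $\sum_iX_i(1)=YY^\top\ne0$ with $Y$ of full column rank, and choose a matrix $M$ equal to $A_i$ on each $K_i$. By (4), $MY=YB$ for some $B$. Equation (3) gives $MYY^\top+YY^\top M^\top=0$, so $B$ is skew-symmetric.

Thus $M$ has an eigenvector $\sum_iv_i$, with $v_i$ in the complexification of $K_i$, whose eigenvalue $\zeta$ lies on the imaginary axis. Then $\sum_i(A_i-\zeta I)v_i=0$. By directness each term vanishes. Since the $A_i$ are Hurwitz, every $v_i$ is zero, a contradiction. ∎

The hypothesis of (b) is automatic when $|S|\le1$, but it also allows $P$ to be strict at no vertex.

Finally, some matrices can be added to the family without increasing the order.

**Corollary 10.** Let $V$ define a CLM of order $k$ for $A_1,\dots,A_N$. Let $\mathcal B$ be a compact set of matrices such that each $B\in\mathcal B$ satisfies $PB+B^\top P\preceq0$ and coincides with some $A_i$ on $\ker(PB+B^\top P)$. Then, for large $\alpha$, $-L_B(V+\alpha p^k)\succ0$ for all $B\in\mathcal B$.

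*Proof.* Apply Lemma 1 on the set of pairs $(B,\Lambda)$ with $B\in\mathcal B$ and $\Lambda\in\Sigma_k^*$ of unit norm, taking $g=\Lambda(L_Bp^k)$ and $h=\Lambda(L_BV)$. Where $g=0$, Lemma 2(b) gives $h=\Lambda(L_iV)<0$ for some $i$. ∎

## 3. Application to Constrained Optimization

Consider the problem

$$\min_{x\in\mathbb R^n}f(x)\quad\text{subject to}\quad T^\top x\le b,\quad E^\top x=c,\tag{5}$$

where $T\in\mathbb R^{n\times m}$ and $E\in\mathbb R^{n\times q}$. Either group of constraints may be absent, and we set $EE^\top=0$ if $q=0$.

**Assumption 11.** The function $f$ is convex with $\ell$-Lipschitz gradient, $[T\ E]$ has full column rank, and (5) has a solution $x^*$.

Write $g=\nabla f(x)-\nabla f(x^*)$. By cocoercivity, $\|g\|^2\le\ell\,g^\top(x-x^*)$.

**Assumption 12.** There are $\mu>0$ and subspaces $\mathcal N_1,\dots,\mathcal N_s$, none containing an eigenvector of $EE^\top$, whose union $\mathcal N$ satisfies

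$$g^\top(x-x^*)+\|[T^\top x-b]_+\|^2\ge\mu\operatorname{dist}(x-x^*,\mathcal N)^2\qquad\text{for all }x.$$

**Remark 13.** The setting of Li et al. (2026) is covered with $q=0$, $s=1$ and $\mathcal N=\{0\}$. Indeed, their hypotheses make $f$ strongly convex on the feasible set, say with modulus $\mu_0$. The point $\bar x=x-T(T^\top T)^{-1}[T^\top x-b]_+$ is feasible, so

$$\mu_0\|\bar x-x^*\|\le\|\nabla f(\bar x)-\nabla f(x^*)\|\le\|g\|+\ell\|x-\bar x\|.$$

Assumption 12 follows from the triangle inequality and cocoercivity.

### 3.1 Augmented primal-dual gradient flow

As in Tang et al. (2020), we augment only the inequality constraints. For $\rho>0$, the flow is

$$\begin{aligned}\dot x&=-\nabla f(x)-T[\rho(T^\top x-b)+\lambda]_+-E\nu,\\ \dot\lambda&=\rho^{-1}\big([\rho(T^\top x-b)+\lambda]_+-\lambda\big),\\ \dot\nu&=E^\top x-c.\end{aligned}\tag{6}$$

Let $z^*=(x^*,\lambda^*,\nu^*)$ be the KKT point at $x^*$, and let $\tilde z=(\tilde x,\tilde\lambda,\tilde\nu)$ be the deviation from it. The difference quotients of $[\cdot]_+$ lie in $[0,1]$. As in Qu and Li (2019), there is therefore a state-dependent diagonal matrix $0\preceq\Theta\preceq I$ with

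$$\begin{aligned}\dot{\tilde x}&=-g-T\Theta(\rho T^\top\tilde x+\tilde\lambda)-E\tilde\nu,\\ \dot{\tilde\lambda}&=\Theta T^\top\tilde x-\rho^{-1}(I-\Theta)\tilde\lambda,\\ \dot{\tilde\nu}&=E^\top\tilde x.\end{aligned}\tag{7}$$

### 3.2 Exponential convergence

**Theorem 14.** Under Assumptions 11 and 12, there are a positive definite form $V$ of degree $2s$ and $\varepsilon>0$ such that $\frac{d}{dt}V(\tilde z)\le-\varepsilon V(\tilde z)$ along every solution of (6). Both depend only on $T,E,\rho,\ell,\mu$ and the $\mathcal N_i$. In particular, $z^*$ is globally exponentially stable.

*Proof.* Let $R_i$ be the orthogonal projector onto $\mathcal N_i^\perp$, and set

$$B_i=\begin{bmatrix}-R_i&-E\\E^\top&0\end{bmatrix}.$$

We have $B_i+B_i^\top\preceq0$. If $B_i(x,\nu)=\zeta(x,\nu)$ with $\operatorname{Re}\zeta=0$, then $R_ix=0$ and $EE^\top x=|\zeta|^2x$. Assumption 12, applied to the real and imaginary parts of $x$, gives $x=0$. Then $E\nu=0$, so $\nu=0$. Hence $B_i$ is Hurwitz.

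The $B_i$ have the same skew-symmetric part, so (C1) holds with $P=I$. Theorem 6 gives a form $V_0(x,\nu)$ of degree $2s$ with $L_{B_i}V_0<0$ away from the origin, for all $i$.

By (6), $\dot\lambda\ge T^\top x-b$ entrywise, so $\|[T^\top x-b]_+\|\le\|\dot\lambda\|$. Every solution therefore satisfies

$$\|g\|^2\le\ell\,g^\top\tilde x,\qquad g^\top\tilde x+\|\dot{\tilde\lambda}\|^2\ge\mu\operatorname{dist}(\tilde x,\mathcal N)^2.\tag{8}$$

Now regard $g$ and $\Theta$ as free variables, with derivatives defined by (7). Let $Z$ be the compact set of triples $(\tilde z,g,\Theta)$ that satisfy $\|\tilde z\|=1$ and (8). By homogeneity, it suffices to find a positive definite form $V$ of degree $2s$ with $\dot V<0$ on $Z$.

On $Z$,

$$\tilde z^\top\dot{\tilde z}=-g^\top\tilde x-\rho\,\tilde x^\top T\Theta T^\top\tilde x-\rho^{-1}\tilde\lambda^\top(I-\Theta)\tilde\lambda\le0.$$

On the subset $Z_1$ where equality holds, we have $g=0$, $\Theta T^\top\tilde x=0$ and $\Theta\tilde\lambda=\tilde\lambda$. There, (7) and (8) give

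$$\dot{\tilde z}=(-T\tilde\lambda-E\tilde\nu,\ 0,\ E^\top\tilde x),\qquad\tilde x\in\mathcal N.$$

Let $\Pi$ be the orthogonal projector onto $\ker E^\top$. Adapting the cross term of Qu and Li (2019), put $W=\|\tilde z\|^{2s-2}\,\tilde x^\top\Pi T\tilde\lambda$. On $Z_1$ we get $\dot W=-\|\Pi T\tilde\lambda\|^2$. By the rank assumption, this vanishes only when $\tilde\lambda=0$. At such points $(\dot{\tilde x},\dot{\tilde\nu})=B_i(\tilde x,\tilde\nu)$ for some $i$, and so $\dot V_0<0$.

Apply Lemma 1 first on $Z_1$ and then on $Z$. For large $\beta$, and then large $\alpha$, the form

$$V=\alpha\|\tilde z\|^{2s}+\beta W+V_0$$

is positive definite and satisfies $\dot V<0$ on $Z$. ∎

### 3.3 A numerical search

Define $A^{[k]}$ by $\frac{d}{dt}x^{[k]}=A^{[k]}x^{[k]}$ along $\dot x=Ax$. Following Chesi et al. (2003), a decay rate $\gamma>0$ for (1) is certified by $G\succ0$ and symmetric matrices $D_i$ with

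$$GA_i^{[k]}+(A_i^{[k]})^\top G+D_i+2k\gamma G\preceq0,\qquad(x^{[k]})^\top D_ix^{[k]}\equiv0.$$

For fixed $\gamma$, these are linear matrix inequalities. Under the hypotheses of Theorem 6, the single choice $k=s$ is exact: they are feasible for some $\gamma>0$ if and only if (1) is exponentially stable. This applies in particular to the matrices $B_i$.

### 3.4 Discussion

Strong convexity has been relaxed before, for separable objectives by Chen and Li (2020) and for augmented equality constraints by Li and Nagahara (2024). The feature of Theorem 14 that needs Theorem 6 is that one form serves all objectives whose flat directions lie in $\mathcal N$. The estimate therefore persists under arbitrary switching among objectives that share $z^*$ and satisfy the assumptions with the same constants. Section 4.3 shows that degree $2s$ can be necessary for this.

## 4. Examples

### 4.1 The order $s$ is optimal

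Let $J=\begin{bmatrix}0&-1\\1&0\end{bmatrix}$ and $v_i=(\cos\frac{\pi i}{s},\sin\frac{\pi i}{s})^\top$, and set

$$A_i=J-(I-v_iv_i^\top),\qquad i=1,\dots,s.$$

Each $A_i$ has trace $-1$ and determinant $1$, so it is Hurwitz. With $P=I$, the kernels are the distinct lines $\mathbb Rv_i$. Theorem 6 gives a CLM of order $s$.

Let $V$ be any polynomial of degree less than $2s$, and put $w(\phi)=V(\cos\phi,\sin\phi)$. At $\pm v_i$, the value of $L_iV$ is $w'$ at the corresponding angle. The average of a trigonometric polynomial of degree less than $2s$ over $2s$ equally spaced angles equals its mean, which is zero for $w'$. So these $2s$ values cannot all be negative, and no lower degree is possible. Appending a diagonal block $-I$ gives the same conclusion in every dimension $n\ge2$.

For $s=2$, an explicit choice is $V=2(x_1^2+x_2^2)^2-x_1x_2(x_1^2-x_2^2)$, for which

$$-L_2V=\left(x_1^2-\tfrac12x_1x_2\right)^2+\left(3x_2^2+\tfrac12x_1x_2\right)^2+\tfrac32x_1^2x_2^2\succ0.$$

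The inequality for $A_1=JA_2J^\top$ follows from $V(Jx)=V(x)$.

### 4.2 Two-dimensional intersections allow no degree bound

For $\delta>0$, let

$$A_\pm=\begin{bmatrix}0&-1&-\delta\\1&0&\mp1\\\delta&\pm1&-1\end{bmatrix}.$$

Both matrices have the Hurwitz characteristic polynomial $\zeta^3+\zeta^2+(2+\delta^2)\zeta+1$. With $P=I$, both kernels are the plane $x_3=0$.

The pair is exponentially stable for every $\delta$. To see this, take $k\ge2$ with $(2k-1)\delta^2>1$, and let $W=x_1^{2k-1}(\frac\delta2x_2-x_3)$. On the plane,

$$L_\pm W=-x_1^{2k-2}\left(\tfrac\delta2x_1^2\pm x_1x_2+\tfrac{(2k-1)\delta}{2}x_2^2\right),$$

which is negative unless $x_1=0$. At those remaining points, $L_\pm(x_1x_2^{2k-1})=-x_2^{2k}$. Lemma 1 and Theorem 8 give a common Lyapunov form.

Conversely, let $V$ be a common Lyapunov form of any degree $2k$. Let $w(\phi)$ and $h(\phi)$ be the values of $V$ and $\partial V/\partial x_3$ at $(\cos\phi,\sin\phi,0)$. The two Lyapunov inequalities give $w'+\delta h\cos\phi+|h\sin\phi|<0$. Integrating over a period,

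$$\int|h\sin\phi|\,d\phi<\delta H,\qquad H:=\int|h|\,d\phi.$$

The function $h$ has at most $4k-1$ nonzero Fourier coefficients, each of modulus at most $H/(2\pi)$. Hence $|h|\le2kH/\pi$. For $0\le\tau\le1$, the set $\{|\sin\phi|<\tau\}$ has measure at most $2\pi\tau$, so the integral of $|h|$ over it is at most $4k\tau H$. Therefore

$$\int|h\sin\phi|\,d\phi\ge H\int_0^{1/(4k)}(1-4k\tau)\,d\tau=\frac{H}{8k}.$$

Thus $k>1/(8\delta)$. The required order is unbounded as $\delta\to0$, although $s=2$ and $n=3$.

### 4.3 The degree in Theorem 14 is optimal

Take $m=0$, $n=q=2$, $E=\operatorname{diag}(1,2)$ and $c=0$. For $i=1,\dots,s$, let $\mathcal N_i$ be the line at angle $\pi(4i+1)/(4s)$. None of these lines is a coordinate axis. The objectives $f_i=\frac12\operatorname{dist}(x,\mathcal N_i)^2$ satisfy Assumptions 11 and 12 with $\ell=\mu=1$ and $z^*=0$. Their flows are $\dot z=B_iz$.

Let $\Omega$ be the common skew-symmetric part of the $B_i$. Suppose that a polynomial $V$ of degree less than $2s$ satisfies $L_{B_i}V<0$ away from the origin, for all $i$. Then $L_\Omega V<0$ at all nonzero points with $x\in\mathcal N$.

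Write $x$ in polar coordinates. By the averaging rule of Section 4.1, the angular mean of $L_\Omega V$ is negative for every fixed $\|x\|>0$ and $\nu$. So its integral over the unit ball of $\mathbb R^4$ is negative. But this integral is zero, because $e^{\Omega t}$ is orthogonal. Hence no such $V$ exists.

## 5. Conclusion

We have determined the worst-case degree needed to make a common non-strict Lyapunov matrix strict under conditions (C1) and (C2). It is exactly twice the number of non-strict vertices, and stability is then equivalent to nonsingularity of the polytope. The same degree is optimal for a class of primal-dual flows with flat directions. When trapped subspaces are present, we have an exact reduction only for two matrices. Extending it to general polytopes is left open.
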